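# Optimal Synchronization Rates for Finite- and Countable-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Travers and Crutchfield proved that, for some $\alpha<1$, an observer of a nonexact finite-state $\epsilon$-machine has state uncertainty at most $\alpha^L$ after $L$ symbols, outside an event of probability $K\alpha^L$. We determine the optimal constant $\alpha_*$ for every machine, together with the exponent of the exceptional probability at other thresholds. We show that $\ln(1/\alpha_*)$ can be approximated in polynomial time within any factor above 2, and that any factor below 2 is PSPACE-hard. We also extend their theorem to all countable-state machines whose return times have exponential tails, and obtain sharp rates for heavier tails.

## I. Introduction

Travers and Crutchfield [1, 2] studied how fast an observer learns the state of a finite $\epsilon$-machine from its output. Let $Q_L$ be the posterior probability that the observer's best guess is wrong after $L$ symbols, and let $U_L$ be the entropy of the posterior. Their Nonexact Machine Synchronization Theorem [1] gives $K>0$ and $\alpha<1$ with

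$$
\Pr(Q_L>\alpha^L)\le K\alpha^L,\qquad \Pr(U_L>\alpha^L)\le K\alpha^L\qquad\text{for all }L. \tag{1}
$$

Among the problems they leave are improving $\alpha$ and allowing countably many states. We solve both.

The closest later work is by Berlinkov [3]. Using an automaton on pairs of states, he found the infimum of the $a$ for which $\Pr(Q_L>a^L)\to0$ and showed that it can be approximated in polynomial time. That constant describes typical outputs, whereas the best constant in (1) also depends on rare ones. Wieczyński [4, Lemma 24] bounds $\mathbb EQ_L$ exponentially in terms of the number of states and their separation, and Travers [5] gives exponential bounds for finite path-mergeable hidden Markov models. Both are upper bounds only. Countable-state machines are studied in Ref. [6] under the assumption of exact synchronization.

Section II fixes notation. Section III expresses the observer's uncertainty through two competing state paths, and Sec. IV gives a counting lemma. Section V proves the main result, which identifies the optimal constant in (1). Section VI finds the exact threshold for approximating it efficiently. Section VII treats countable-state machines. Section VIII shows that prediction and synchronization have the same decay constant and gives a closed form for machines whose paths never merge. Section IX concludes.

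## II. Background

Logarithms are natural; the base does not affect any result. We write $A\asymp B$ if $A/B$ lies between positive constants that depend only on the machine.

### A. Machines

**Definition 1.** An *$\epsilon$-machine* consists of a finite alphabet $\mathcal A$, a finite or countable set of at least two states, emission probabilities $p(x|i)$, and a successor state $\delta(i,x)$ defined whenever $p(x|i)>0$. Let $P(w|i)$ be the probability of emitting the word $w$ from state $i$. We require that:

1. the state chain is irreducible and positive recurrent;
2. for all $i\ne j$, some word $w$ has $P(w|i)\ne P(w|j)$.

The machine starts in its stationary distribution $\pi$. At time $t$ it is in state $S_t$, emits $X_t$, and moves to $S_{t+1}=\delta(S_t,X_t)$. This determinism is called *unifilarity*. We write $X^L=X_0\cdots X_{L-1}$ and $P(w)=\sum_i\pi_iP(w|i)$.

Outside Sec. VII the number $N$ of states is finite. Distinct states then already give distinct distributions on words of length $N$ [7].

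### B. Synchronization

For a word $w$ of length $L$ and positive probability, put

$$
\phi(w)_k=\Pr(S_L=k\mid X^L=w),\qquad q(w)=1-\max_k\phi(w)_k,\qquad u(w)=H[\phi(w)].
$$

Then $Q_L=q(X^L)$ and $U_L=u(X^L)$. The average state uncertainty is $\mathcal U(L)=\mathbb EU_L$.

By unifilarity, a correct guess of $S_L$ gives a correct guess of $S_{L+1}$. Hence $Q_L$ is a supermartingale and $\mathbb EQ_L$ is nonincreasing.

The machine is *nonexact* if $q(w)>0$ for every word it generates. For finite machines we assume only that $q(w)>0$ for arbitrarily long words. If this fails, $Q_L$ is eventually zero and (1) holds for every $\alpha>0$.

### C. Prediction

The entropies $h_\mu(L)=H[X_{L-1}\mid X^{L-1}]$ decrease to the entropy rate $h_\mu$. For finite machines, $h_\mu=H[X_0\mid S_0]$ [1, Prop. 1]. For any machine, $h_\mu\ge H[X_0\mid S_0]$ and $H[X_L\mid X^L]\le H[S_L\mid X^L]+H[X_L\mid S_L]$. So, as in Ref. [1],

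$$
h_\mu(L+1)-h_\mu\le\mathcal U(L). \tag{2}
$$

Reference [1] defines the decay constants

$$
\alpha_s=\limsup_{L\to\infty}\mathcal U(L)^{1/L},\qquad \alpha_p=\limsup_{L\to\infty}\,(h_\mu(L)-h_\mu)^{1/L}.
$$

## III. An Intuitive Picture

Start one state path from every state and feed all of them the word $w$. Some paths die and some merge. The outcome is the partial map $f_w=\delta(\cdot,w)$, defined on the states that can emit $w$. Call a partial map *ambiguous* if it takes at least two values. Thus $q(w)>0$ exactly when $f_w$ is ambiguous.

In that case, the likelihoods of the leading path and of its best unmerged rival are

$$
P_1(w)=\max_iP(w|i),\qquad P_2(w)=\max_{f_w(i)\ne f_w(j)}\min\{P(w|i),P(w|j)\}.
$$

The estimate for $q$ in the next lemma is essentially Lemma 1 of Ref. [3].

**Lemma 1.** *If $f_w$ is ambiguous, then*

$$
P(w)\asymp P_1(w),\qquad P(w)q(w)\asymp P_2(w),\qquad q(w)\le u(w)\le C(1+|w|)\,q(w),
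$$

*where $C$ depends only on the machine.*

*Proof.* Let $M_k=\max\{P(w|i):f_w(i)=k\}$. The two largest $M_k$ are $P_1(w)$ and $P_2(w)$. The mass

$$
m_k=P(w)\phi(w)_k=\sum_{i:\,f_w(i)=k}\pi_iP(w|i)
$$

lies between $\pi_{\min}M_k$ and $M_k$. Since $P(w)$ is the sum of all the $m_k$, and $P(w)q(w)$ is the sum of all but the largest, the first two claims follow.

Next, $u\ge-\ln(1-q)\ge q$, and Fano's inequality gives $u\le q\,(1+\ln(N/q))$. Finally, $q(w)\ge\pi_{\min}p_{\min}^{|w|}$, where $p_{\min}$ is the least positive emission probability. ∎

Summing over words gives

$$
\mathbb EQ_L\asymp Z_L:=\sum_{|w|=L}\ \sum_{f_w(i)\ne f_w(j)}\min\{P(w|i),P(w|j)\}. \tag{3}
$$

Bound each minimum by a geometric mean and cut $w$ into blocks of length $N$. The two paths are in distinct states at the start of each block, so

$$
Z_L\le N^2\eta^{\lfloor L/N\rfloor},\qquad \eta:=\max_{i\ne j}\sum_{|v|=N}\sqrt{P(v|i)P(v|j)}<1. \tag{4}
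$$

With Markov's inequality, this already gives (1) for some $\alpha<1$.

To see what the best $\alpha$ should be, consider a family of words of total probability $e^{-IL}$ on which $P_2/P_1\approx e^{-\Delta L}$. Call $I$ its *cost* and $\Delta$ its *gap*. The family violates (1) with $\alpha=e^{-r}$ when $I$ and $\Delta$ are both below $r$. We must therefore minimize $\max\{I,\Delta\}$ over the families that the machine can produce.

## IV. Counting Paths

Consider a finite directed graph, with loops and parallel edges allowed. For a probability vector $\nu$ on its edges, let $\nu(g)$ be the total weight of the edges leaving the vertex $g$, and put

$$
H(\nu)=-\sum_e\nu_e\ln\frac{\nu_e}{\nu(g_e)},
$$

where $g_e$ is the initial vertex of $e$. This function is continuous and concave. Paths may repeat edges, and $\nu_\gamma$ denotes the vector of edge frequencies of a path $\gamma$.

**Definition 2.** The vector $\nu$ is a *flow* if incoming and outgoing weights agree at every vertex. A flow is *$(o,f)$-admissible* if some path from $o$ to $f$ uses every edge in its support.

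The admissible flows form a finite union of polytopes, and hence a compact set. The next lemma is the method of Markov types [8], in a form that allows reducible graphs. See Daures [9] for large deviations of reducible chains in general.

**Lemma 2.** *Fix vertices $o$ and $f$.*

*(a) Let $\Psi$ be a continuous function and $F$ a closed set of probability vectors. Summing over paths of length $L$ from $o$ to $f$,*

$$
\limsup_{L\to\infty}\frac1L\ln\sum_{\gamma:\ \nu_\gamma\in F}e^{L\Psi(\nu_\gamma)}\le\max\{H(\nu)+\Psi(\nu):\nu\in F\text{ admissible}\},
$$

*where $\max\emptyset=-\infty$.*

*(b) Let $\nu$ be admissible. For each $L$ there are at least $e^{LH(\nu)-o(L)}$ paths from $o$ to $f$ that have a common length $L'\in[L,L+O(1)]$ and satisfy $\nu_\gamma=\nu+o(1)$ uniformly.*

*Proof.* (a) Consider the walk that takes edge $e$ with probability $\nu_e/\nu(g_e)$. It gives probability $e^{-LH(\nu)}$ to each length-$L$ path from $o$ with frequencies $\nu$. So there are at most $e^{LH(\nu)}$ such paths.

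Only polynomially many frequency vectors occur at length $L$. The sum is therefore at most $e^{L(H+\Psi)(\nu_L)+o(L)}$ for some occurring $\nu_L\in F$. Every limit point of $(\nu_L)$ is a flow, since the imbalance at a vertex is at most $1/L$. It is admissible, since along the converging subsequence its support is eventually contained in that of $\nu_L$.

(b) A flow is a positive combination of cycles. Its support thus splits into vertex-disjoint strongly connected pieces, of weights $t_1,\dots,t_m$. On piece $c$ the walk above is irreducible, with stationary edge frequencies $\nu_e/t_c$.

Fix a path that witnesses admissibility. At its first visit to piece $c$, insert $\lceil t_cL\rceil$ steps of the walk, followed by a shortest path back to the point of insertion. By the ergodic theorem, with probability tending to one every inserted walk has frequencies within $o(1)$ of its stationary ones. Each such outcome has probability $e^{-LH(\nu)+o(L)}$, so there are at least $e^{LH(\nu)-o(L)}$ of them. They give distinct paths with lengths in $[L,L+O(1)]$. Keep those of the most common length. ∎

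## V. The Optimal Synchronization Theorem

**Definition 3.** The *map graph* has as vertices the maps $f_w$ with $P(w)>0$. It has one edge $(g,x)$ from $g=f_w$ to $f_{wx}$ for each symbol $x$ that some state in the range of $g$ can emit.

This refines the possibility machine of Ref. [2] by remembering where each surviving path began. Words of positive probability correspond bijectively to paths that start at the identity map.

Fix an ambiguous vertex $f$, and keep only the edges that lie on some path from the identity to $f$. For a probability vector $\nu$ on these edges and $i$ in the domain of $f$, set

$$
\lambda_i(\nu)=\sum_{(g,x)}\nu_{(g,x)}\ln p(x|g(i)).
$$

Every term is finite, because the state path from $i$ survives. With $i,j$ ranging over the domain of $f$, define the cost and the gap by

$$
I(f,\nu)=-H(\nu)-\max_i\lambda_i(\nu),
$$

$$
\Delta(f,\nu)=\max_i\lambda_i(\nu)-\max_{f(i)\ne f(j)}\min\{\lambda_i(\nu),\lambda_j(\nu)\}.
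$$

Let $\mathcal K$ be the set of pairs $(f,\nu)$ with $f$ ambiguous and $\nu$ an $(\mathrm{id},f)$-admissible flow. It is compact. It is also nonempty, because a long path to an ambiguous vertex contains a cycle. With $\min\emptyset=\infty$, put

$$
J(r)=\min\{I(f,\nu):(f,\nu)\in\mathcal K,\ \Delta(f,\nu)\le r\},
$$

$$
r_*=\min_{\mathcal K}\max\{I,\Delta\},\qquad \alpha_*=e^{-r_*}.
$$

The function $J$ is nonincreasing and, by compactness, right-continuous.

**Theorem 1 (Optimal Synchronization Theorem).** *Let the machine be finite, and let $Y_L$ stand for either $Q_L$ or $U_L$.*

1. *For every $r>0$,*
$$
-J(r-)\le\limsup_{L\to\infty}\frac1L\ln\Pr(Y_L>e^{-rL})\le-J(r).
$$
*In particular, the exponent equals $-J(r)$ except possibly at jumps of $J$.*

2. *We have $0<\alpha_*<1$. For each $\alpha\in(\alpha_*,1)$ there is a $K$ with $\Pr(Y_L>\alpha^L)\le K\alpha^L$ for all $L$. For $0<\alpha<\alpha_*$ there is no such $K$.*

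*Proof of Claim 1.* Only words with ambiguous $f_w$ contribute. Let $w$ have length $L$, final map $f$, and edge frequencies $\nu_w$ in the map graph. Then $P(w|i)=e^{L\lambda_i(\nu_w)}$ on the domain of $f$. Lemma 1 gives, uniformly in $w$,

$$
P(w)\asymp e^{L\max_i\lambda_i(\nu_w)},\qquad \ln q(w),\ \ln u(w)=-L\,\Delta(f,\nu_w)+o(L). \tag{5}
$$

For each $f$, apply Lemma 2(a) with $\Psi=\max_i\lambda_i$ and $F=\{\Delta\le r+\varepsilon\}$. The exponent is at most $-J(r+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives the upper bound.

Now take $(f,\nu)\in\mathcal K$ with $\Delta(f,\nu)<r$. By (5), for large $L$ the words supplied by Lemma 2(b) all satisfy $Y_{L'}>e^{-rL'}$. Their total probability is at least $e^{-L'I(f,\nu)-o(L)}$. The infimum of $I$ over such pairs is $J(r-)$, which gives the lower bound.

*Proof of Claim 2.* Write $\alpha=e^{-r}$ with $r>0$. If $r<r_*$, every pair with $\Delta\le r$ has $I\ge r_*$. Thus $J(r)>r$, and Claim 1 gives the bound.

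If $r>r_*$, a minimizing pair has $\Delta<r$ and $I<r$. Thus $J(r-)<r$, and the bound fails for every $K$.

Finally, $r_*$ is finite because $\mathcal K$ is nonempty. It is positive because, by (3) and (4), the bound for $Q_L$ holds for some $r>0$. ∎

**Remark.** The number $r_*$ is the least value among finitely many convex programs. Choose $f$, the edge set of a path from the identity to $f$, and states $i,j,k$ in the domain of $f$ with $f(j)\ne f(k)$. Over flows on those edges, minimize the maximum of $-H-\lambda_i$ and all the differences $\lambda_l-\lambda_j$ and $\lambda_l-\lambda_k$.

## VI. Computing the Optimal Constant

The map graph can be exponentially large, whereas the constants of Ref. [3] need only pairs of states. The next theorem shows that no comparably efficient description of $\alpha_*$ exists unless $\mathrm P=\mathrm{PSPACE}$. Machines are given with rational probabilities written in binary. To *approximate $r_*$ within a factor $c$* means to output $\hat r$ with $\hat r\le r_*\le c\,\hat r$.

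**Theorem 2.** *Fix $0<\varepsilon<1$.*

1. *The number $r_*$ can be approximated within a factor $2+\varepsilon$ in polynomial time.*
2. *Approximating $r_*$ within a factor $2-\varepsilon$ is PSPACE-hard, even for nonexact machines.*

For the first claim we compute $\alpha_s$ and compare it with $\alpha_*$. For the second we build a machine in which a dominant path can be eliminated only if certain automata accept a common word.

### A. The average rate

The *pair graph* [3] has vertices $(i,j)$ with $i\ne j$. It has an edge $e$ from $(i,j)$ to $(\delta(i,x),\delta(j,x))$ for each $x$ such that both successors exist and differ. Give this edge the weights $a_e=p(x|i)$ and $b_e=p(x|j)$.

A *component* is a strongly connected component containing an edge. Write $C\preceq C'$ if $C'$ is reachable from $C$, allowing $C=C'$. Let $\rho_C(s)$ be the spectral radius of the adjacency matrix of $C$ with edge weights $a_e^{1-s}b_e^{s}$. Such matrices go back to Koopmans's work on discriminating Markov chains [10].

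**Proposition 1.** *Both $(\mathbb EQ_L)^{1/L}$ and $\mathcal U(L)^{1/L}$ converge to*

$$
\alpha_s=\max_{C\preceq C'}\ \min_{0\le s\le1}\ \max\{\rho_C(s),\rho_{C'}(s)\}. \tag{6}
$$

*Moreover, $\alpha_s\le\alpha_*\le\sqrt{\alpha_s}$.*

*Proof.* Put $\ell_1(\nu)=\sum_e\nu_e\ln a_e$ and $\ell_2(\nu)=\sum_e\nu_e\ln b_e$. A flow on the pair graph is admissible for some endpoints exactly when it is supported on a *chain* $\mathcal C$, that is, a set of components totally ordered by $\preceq$. The flows supported on $\mathcal C$ form a compact convex set $K_{\mathcal C}$.

The sum $Z_L$ in (3) runs over the length-$L$ paths of the pair graph. Apply Lemma 2, using $\mathbb EQ_L\ge\mathbb EQ_{L'}$ for the lower bound. This gives

$$
\lim_{L\to\infty}\frac1L\ln\mathbb EQ_L=\max_{\mathcal C}\max_{K_{\mathcal C}}\,\bigl(H+\min\{\ell_1,\ell_2\}\bigr).
$$

By Lemma 1, $\mathcal U(L)$ has the same exponent.

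The variational principle for pressure [11] says that the maximum of $H+(1-s)\ell_1+s\ell_2$ over flows on one component $C$ is $\ln\rho_C(s)$. In particular, $\ln\rho_C$ is convex. Since $H$ is affine on mixtures of flows from different components,

$$
\max_{K_{\mathcal C}}\,\bigl(H+(1-s)\ell_1+s\ell_2\bigr)=\max_{C\in\mathcal C}\ln\rho_C(s). \tag{7}
$$

The function being maximized is continuous, concave in $\nu$ and affine in $s$. The minimax theorem therefore gives

$$
\ln\alpha_s=\max_{\mathcal C}\min_{0\le s\le 1}\max_{C\in\mathcal C}\ln\rho_C(s).
$$

Sublevel sets of $\ln\rho_C$ are intervals, and finitely many intervals have a common point as soon as every two do. So chains of at most two components suffice, which proves (6).

If (1) holds, then $\mathbb EQ_L\le(K+1)\alpha^L$. Hence $\alpha_s\le\alpha_*$. If $\alpha^2>\alpha_s$, Markov's inequality gives (1). Hence $\alpha_*\le\sqrt{\alpha_s}$. ∎

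*Proof of Theorem 2, Claim 1.* Put $r_s=-\ln\alpha_s$. Since $r_s/2\le r_*\le r_s$, it suffices to compute $r_s$ with small relative error.

Let $D$ be a common denominator of the emission probabilities. The length-$N$ distributions of distinct states are at total variation distance at least $D^{-N}$. So $\eta\le(1-D^{-2N})^{1/2}$, and (4) gives $r_s\ge D^{-2N}/(2N)$. Polynomially many binary digits of $r_s$ are therefore enough.

Formula (6) involves $O(N^4)$ minimizations over $[0,1]$. After taking logarithms, each function is convex with Lipschitz constant at most $\ln D$. It can be evaluated to polynomially many digits in polynomial time: approximate the matrix entries by rationals with small relative error, which changes the spectral radius by at most that relative error, and locate the largest real root of the characteristic polynomial. Ternary search then finds the minimum. By convexity, evaluation errors of size $\zeta$ cost at most $2\zeta$ per step of the search. ∎

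### B. Hardness

Kozen [12] proved that it is PSPACE-complete to decide whether a given list of complete deterministic automata over $\{0,1\}$ accept a common word. Reductions from this problem are a standard tool for questions about synchronizing subsets of states; see Ref. [13].

*Proof of Theorem 2, Claim 2.* Fix an integer $k\ge1$ and a small rational $\theta\in(0,1/20]$, to be chosen in terms of $\varepsilon$ only. Put

$$
R=\ln(1/\theta),\qquad r_0=\frac{k}{k+1}R-\ln10,\qquad r_1=\frac{R+\ln2}{2}.
$$

*Construction.* Given the automata, build a machine $M'$ on the disjoint union of their state sets and five new states $y_1,y_2,z_1,z_2,h$. There are five *rare* symbols, each of probability $\theta^k$ wherever it is allowed:

- The symbols $0$ and $1$ act on automaton states as prescribed, and they fix $y_1$ and $y_2$.
- The symbol $\mathtt r$ sends each automaton state to the initial state of its automaton, and it fixes $y_1$ and $y_2$.
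- The symbol $\#$ sends $y_1\to z_1$, $y_2\to z_2$, and every nonaccepting automaton state to $h$.
- The symbol $\mathtt b$ sends $z_1\to h$, and it fixes $h$ and $z_2$.

A further symbol $\mathtt a$ labels a loop of probability $1/2$ at $h$ and loops of probability $\theta$ at $z_1$ and $z_2$. None of these six symbols is allowed anywhere else.

Finally, each state $j$ has a *jump* symbol, which leads from every state to $j$. Each state divides its remaining probability among the jump symbols, giving its own twice the share of any other. Thus $M'$ is an aperiodic $\epsilon$-machine, and any jump symbol synchronizes the observer.

Let $M''$ be the two-state machine that alternately tosses coins of biases $\theta^4$ and $1-\theta^4$. Let $M$ run $M'$ and $M''$ independently and emit both symbols. It is irreducible because $M'$ is aperiodic. Its states are distinct because those of its factors are. It is nonexact because neither phase of $M''$ is ever ruled out.

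The posterior of $M$ is a product, so

$$
Q'_L\le Q_L\le Q'_L+Q''_L. \tag{8}
$$

Bounding a minimum by a geometric mean gives $\mathbb EQ''_L\le(2\theta^2)^L$. Hence

$$
\Pr(Q''_L>\theta^L)\le(2\theta)^L. \tag{9}
$$

*Case (i): all the automata accept some word $v$.* Consider the words

$$
w_n=\mathtt r\,v\,\#\,\mathtt a^n\,\mathtt b\,\mathtt a^n,
$$

of length $2n+O(1)$. All paths that start at automaton states die at $\#$. Only the paths from $y_1$ and $y_2$ survive. They end at $h$ and $z_2$, with likelihoods of order $(\theta/2)^n$ and $\theta^{2n}$.

So in $M'$ we have $P(w_n)\asymp(\theta/2)^n$ and $q(w_n)\asymp(2\theta)^n$. By (8), the bound (1) fails for $M$ when $\alpha=e^{-r}$ with $r>r_1$. Hence $r_*\le r_1$.

*Case (ii): no word is accepted by all the automata.* Let $w$ be a word of $M'$ with no jump symbol and with $n$ occurrences of $\mathtt a$. We claim that

$$
q(w)\le(2\theta)^n/\pi_{\min}. \tag{10}
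$$

This is trivial if $n=0$. Otherwise $w=v'$ or $w=v\#v'$, with $v\in\{0,1,\mathtt r\}^*$ and $v'\in\{\mathtt a,\mathtt b\}^*$.

In either form, some surviving path stays at $h$ throughout $v'$. For $w=v'$, take the path from $h$. For $w=v\#v'$, some automaton rejects the part of $v$ after its last $\mathtt r$ (all of $v$ if there is none), and we take the path from that automaton's initial state.

Any surviving path that does not end at $h$ stays in $\{z_1,z_2\}$ throughout $v'$. Rare symbols contribute the same factor to all surviving paths. The likelihood of such a path is therefore $(2\theta)^n$ times that of the path at $h$, which proves (10).

The probability that $M'$ emits at least $L/(k+1)$ rare symbols in $L$ steps is at most

$$
2^L(5\theta^k)^{L/(k+1)}\le e^{-r_0L}.
$$

Outside this event, either a jump occurs and $Q'_L=0$, or $n\ge kL/(k+1)$ and (10) gives $Q'_L=O(e^{-r_0L})$. By (8) and (9), the bound for $Q_L$ in (1) holds for every $\alpha=e^{-r}$ with $0<r<r_0$. Hence $r_*\ge r_0$.

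Choose $k$ and $\theta$ so that $r_0>(2-\varepsilon)r_1$. An approximation $\hat r$ within a factor $2-\varepsilon$ then satisfies $\hat r\le r_1$ in Case (i) and $\hat r\ge r_0/(2-\varepsilon)>r_1$ in Case (ii). It thus decides Kozen's problem. ∎

**Remark.** In both cases $r_s=R+O(1)$. The word $\mathtt a^L$ contributes order $\theta^L$ to $\mathbb EQ'_L$. Conversely, $\mathbb EQ'_L\le(6\theta)^L$, because a jump-free path that does not end at $h$ has likelihood at most $\theta^L$. Hence $r_*/r_s$ can be arbitrarily close to $1/2$ or to $1$, and neither exponent in $\alpha_s\le\alpha_*\le\alpha_s^{1/2}$ can be improved.

## VII. The Countable-State Synchronization Theorem

With infinitely many states, the constant $\eta$ in (4) becomes a supremum that may equal 1, and $\inf_k\pi_k=0$. We show that synchronization is nevertheless controlled by recurrence alone, with no uniform separation of the states. Fix a state $o$ and put

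$$
T(L)=\Pr(S_t\ne o\text{ for all }0\le t\le L).
$$

**Theorem 3.** *The following hold for every countable-state $\epsilon$-machine.*

1. *$Q_L\to0$ in mean and almost surely.*
2. *If $T(L)=O(L^{-\gamma})$ with $\gamma>0$, then $\mathbb EQ_L=O(L^{-\gamma})$.*
3. *If $T(L)=O(e^{-aL^\gamma})$ with $a>0$ and $0<\gamma\le1$, then $\mathbb EQ_L=O(e^{-cL^\gamma})$ for some $c>0$.*
4. *If $T(L)$ decays exponentially, then both bounds in (1) hold for some $K$ and $\alpha<1$, and $\mathcal U(L)$ and $h_\mu(L)-h_\mu$ decay exponentially.*

We compare two state paths drawn independently from the posterior, a device familiar from filtering theory (see, e.g., Ref. [14]). Each path is a stationary copy of the state chain, so each spends most of its time in a large finite set. On that set the states are uniformly separated.

**Lemma 3.** *Let $F$ be a finite set of states, and let $N_L=\#\{0\le t\le L:S_t\notin F\}$. There are $n\ge1$ and $\eta_F\in(0,1)$ such that, for all $L$,*

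$$
\mathbb EQ_L\le2\Pr(N_L>L/4)+(L+1)|F|^2\,\eta_F^{\lfloor L/(2n)\rfloor}.
$$

*Proof.* Call $(i,j)$ *good* if $i$ and $j$ are distinct elements of $F$. Choose $n$ and $\eta_F\in(0,1)$ so that every good pair satisfies

$$
\sum_{|v|=n}\sqrt{P(v|i)P(v|j)}\le\eta_F.
$$

Let $B(i,j,m,k)$ be the set of length-$m$ words that both $i$ and $j$ can emit and along which the two state paths form a good pair at $kn+1$ or more of the times $0,\dots,m$. For all states $i,j$,

$$
\sum_{v\in B(i,j,m,k)}\sqrt{P(v|i)P(v|j)}\le\eta_F^k. \tag{11}
$$

For $k=0$ this is Cauchy–Schwarz. For $k\ge1$ we use induction on $m$, the sum being empty when $m<n$. If $(i,j)$ is not good, split off one symbol. This contributes a factor at most 1 and removes no good time. If $(i,j)$ is good, split off $n$ symbols. This contributes a factor at most $\eta_F$ and removes at most $n$ good times. So (11) follows.

Given $X^L$, let $(S'_t)_{t\le L}$ be a conditionally independent copy of $(S_t)_{t\le L}$. Then

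$$
\mathbb EQ_L\le\mathbb E\Bigl[1-\sum_j\phi(X^L)_j^2\Bigr]=\Pr(S_L\ne S'_L).
$$

Outside an event of probability at most $2\Pr(N_L>L/4)$, the two paths are simultaneously in $F$ at $L/2+1$ or more times. If also $S_L\ne S'_L$, then by unifilarity they differ at all earlier times, so all these times are good. Let $t$ be the first of them and put $(i,j)=(S_t,S'_t)$. Then $X^L=wv$, where $|w|=t$ and $v\in B(i,j,L-t,\lfloor L/(2n)\rfloor)$.

For fixed $t,w,v$, put $A_i=\Pr(X^L=wv,\ S_t=i)$. We have $A_i\le P(wv)$ and $A_i\le P(w)P(v|i)$. Therefore

$$
\Pr(X^L=wv,\ S_t=i,\ S'_t=j)=\frac{A_iA_j}{P(wv)}\le\sqrt{A_iA_j}\le P(w)\sqrt{P(v|i)P(v|j)}.
$$

Sum over $w$, then over $v$ using (11), and then over $t$ and the good pairs. ∎

*Proof of Theorem 3, Claim 1.* Markov's inequality gives $\Pr(N_L>L/4)\le8\pi(F^c)$ for $L\ge1$. In Lemma 3, let $L\to\infty$ and then let $F$ exhaust the states. This gives $\mathbb EQ_L\to0$. A nonnegative supermartingale converges almost surely, so $Q_L\to0$ almost surely too.

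For the next two claims, let $\tau_0$ be the first time at $o$ and let $\tau$ be the length of an excursion from $o$. By stationarity,

$$
\Pr(\tau_0>n)=T(n),\qquad \Pr(\tau_0=n)=\pi_o\Pr(\tau>n). \tag{12}
$$

Let $W_1,W_2,\dots$ be the times spent outside $F$ during successive excursions. They are i.i.d. and independent of $\tau_0$, and

$$
N_L\le\tau_0+W_1+\dots+W_{L+1}. \tag{13}
$$

Also $W_1\le\tau$, and $W_1\to0$ almost surely as $F$ grows.

*Proof of Claim 2.* Since $\Pr(\tau>n)$ is nonincreasing, (12) gives

$$
\tfrac n2\,\pi_o\Pr(\tau>n)\le T(\lfloor n/2\rfloor).
$$

So $\Pr(\tau>n)=O(n^{-1-\gamma})$, and $\mathbb E\tau^{1+\beta}<\infty$ for $\beta=\min\{\gamma,1\}/2$.

Choose $F$ with $\mathbb EW_1\le1/32$, and set $y=\beta L/(16\gamma)$. The events $\{\tau_0>L/8\}$ and $\{\max_{i\le L+1}W_i>y\}$ have probability $O(L^{-\gamma})$. The variables $\min\{W_i,y\}$, $i\le L+1$, have total mean at most $L/16$. Their second moments sum to

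$$
V\le(L+1)\,y^{1-\beta}\,\mathbb E\tau^{1+\beta}=O(L^{2-\beta}).
$$

By Bennett's inequality [15], a sum of independent variables in $[0,y]$ whose second moments sum to $V$ exceeds its mean by $x$ with probability at most $(eV/(xy))^{x/y}$. For $x=L/16$ we have $x/y=\gamma/\beta$, so this is $O(L^{-\gamma})$. By (13), $\Pr(N_L>L/4)=O(L^{-\gamma})$, and Lemma 3 gives the claim.

*Proof of Claim 3.* Put $b=a/2$. By (12), both $\mathbb Ee^{b\tau_0^\gamma}$ and $\mathbb E[\tau e^{b\tau^\gamma}]$ are finite. By dominated convergence, we can choose $F$ with $\mathbb E[W_1e^{bW_1^\gamma}]\le1/8$.

Let $\xi=bL^{\gamma-1}$, so that $\xi\min\{y,L\}\le by^\gamma$ for all $y\ge0$. The inequality $e^x\le1+xe^x$ gives

$$
\mathbb Ee^{\xi\min\{W_1,L\}}\le1+\xi/8.
$$

If $N_L>L/4$, the right side of (13) still exceeds $L/4$ after each term is truncated at $L$. Hence

$$
\Pr(N_L>L/4)\le\mathbb Ee^{b\tau_0^\gamma}\cdot e^{\xi(L+1)/8-\xi L/4}=O(e^{-bL^\gamma/8}).
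$$

Lemma 3 completes the argument.

*Proof of Claim 4.* Let $d(k)$ be the length of a shortest word leading from $o$ to $k$. By unifilarity, at most $|\mathcal A|^n$ states have $d(k)=n$. So the weights $\omega(k)=(2|\mathcal A|)^{-d(k)-1}$ sum to at most 1. Also $\Pr(d(S_n)>n)\le T(n)$, so $d$ has a finite second moment under $\pi$.

Let $E$ be the event that the observer's best guess of $S_L$ is wrong, so that $\Pr(E)=\mathbb EQ_L$. Gibbs's inequality and Cauchy–Schwarz give

$$
\begin{aligned}
\mathcal U(L)&\le H[\mathbf 1_E]+\Pr(E)\,H[S_L\mid E]\\
&\le H[\mathbf 1_E]+\mathbb E[-\mathbf 1_E\ln\omega(S_L)]=O\bigl(\sqrt{\mathbb EQ_L}\bigr).
\end{aligned}
$$

By Claim 3, both $\mathbb EQ_L$ and $\mathbb EU_L$ are $O(\alpha^{2L})$ for some $\alpha<1$. Markov's inequality gives (1), and (2) gives the statement about $h_\mu(L)$. ∎

*Example: renewal machines.* Let $(\pi_k)_{k\ge0}$ be a decreasing, strictly log-convex probability sequence. From state $k$, emit $0$ and move to $k+1$ with probability $\pi_{k+1}/\pi_k$. Otherwise emit $1$ and move to $o=0$. The ratios $\pi_{k+1}/\pi_k$ are distinct, so this is an $\epsilon$-machine, and its stationary distribution is $\pi$.

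Any $1$ synchronizes the observer, and $\Pr(X^L=0^L,S_L=k)=\pi_k$ for $k\ge L$. Hence

$$
\mathbb EQ_L=\sum_{k>L}\pi_k=T(L).
$$

Take $\pi_k\propto(k+1)^{-1-\gamma}$, or $\pi_k\propto e^{-k^\gamma}$ with $\gamma<1$. These choices show that the exponents $\gamma$ in Claims 2 and 3 are optimal, and that (1) can fail without the hypothesis of Claim 4.

## VIII. Consequences

We return to finite machines.

### A. Prediction is no faster than synchronization

Reference [1] shows that $\alpha_p\le\alpha_s$. In fact, equality always holds.

**Proposition 2.** *The limit of $(h_\mu(L)-h_\mu)^{1/L}$ exists and equals the constant $\alpha_s$ in (6).*

*Proof.* Let $\mu_k$ be the distribution of length-$N$ words from state $k$. By unifilarity and the entropy rate formula, the mutual information between $S_L$ and $X_L\cdots X_{L+N-1}$, given $X^L$, is

$$
\sum_{t=1}^N\bigl(h_\mu(L+t)-h_\mu\bigr)\le N\bigl(h_\mu(L+1)-h_\mu\bigr).
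$$

Given $X^L=w$, this information equals $\sum_k\phi_kD(\mu_k\Vert\bar\mu)$, where $\phi=\phi(w)$ and $\bar\mu=\sum_k\phi_k\mu_k$. The two most likely states $i,j$ each have posterior mass at least $q(w)/N$. By Pinsker's inequality, the sum is at least

$$
\frac{q(w)}{2N}\bigl(\Vert\mu_i-\bar\mu\Vert_1^2+\Vert\mu_j-\bar\mu\Vert_1^2\bigr)\ge\frac{q(w)}{4N}\Vert\mu_i-\mu_j\Vert_1^2.
$$

Together with (2), this gives $c\,\mathbb EQ_L\le h_\mu(L+1)-h_\mu\le\mathcal U(L)$ for some $c>0$. Now apply Proposition 1. ∎

### B. Machines without merging

The machine of Sec. VI B depends on paths that merge. Without merging, pairs of states determine $\alpha_*$.

**Proposition 3.** *For every finite machine,*

$$
\alpha_*\le\max_{C\preceq C'}\ \inf_{s\ge0}\ \max\{\rho_C(s),\rho_{C'}(s)\}^{1/(1+s)}.
$$

*Equality holds if each partial map $\delta(\cdot,x)$ is injective.*

*Proof.* In the notation of Proposition 1, put

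$$
r_2=\min_{\mathcal C}\min_{K_{\mathcal C}}\max\{-H-\ell_1,\ \ell_1-\ell_2\}.
$$

Write the inner maximum as a maximum over convex combinations, and apply the minimax theorem on $K_{\mathcal C}$. By continuity, it suffices to use the weights $1/(1+s)$ and $s/(1+s)$ with $s\ge0$. Equation (7) then gives

$$
-r_2=\max_{\mathcal C}\inf_{s\ge0}\max_{C\in\mathcal C}\frac{\ln\rho_C(s)}{1+s}.
$$

The sublevel sets are again intervals, so two components suffice. The asserted bound is therefore $e^{-r_2}$.

If $q(w)>e^{-rL}$, Lemma 1 provides states $i,j$ with $f_w(i)\ne f_w(j)$ such that $P(w)\le P(w|i)$ and $P(w|j)\ge ce^{-rL}P(w|i)$. For $0<r<r_2$, apply Lemma 2(a) to the pair graph with $\Psi=\ell_1$ and $F=\{\ell_1-\ell_2\le(r+r_2)/2\}$. It gives $\Pr(Q_L>e^{-rL})\le e^{-r_2L+o(L)}$. Hence $r_*\ge r_2$.

Now suppose the maps are injective and $r_2<r<r_*$ for some $r>0$. Let $G_L=1-\phi(X^L)_{S_L}$ be the posterior mass off the true state. It differs from $Q_L$ only when the best guess is wrong, which has conditional probability $Q_L$. So

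$$
\Pr(G_L>e^{-rL})\le\Pr(Q_L>e^{-rL})+e^{-rL}=O(e^{-rL}). \tag{14}
$$

Apply Lemma 2(b) to a flow attaining $r_2$. It gives a pair $(i,j)$ and, for infinitely many $L$, a set of length-$L$ words with the following properties. The set has total $P(\cdot|i)$-probability at least $e^{-r_2L-o(L)}$, and each word in it satisfies $P(w|j)/P(w|i)\ge e^{-r_2L-o(L)}$.

No path merges with the one from $i$. So if $S_0=i$ and such a word is emitted, then

$$
G_L\ge\frac{\pi_jP(w|j)}{\pi_iP(w|i)+\pi_jP(w|j)}>e^{-rL}
$$

for large $L$. This contradicts (14). ∎

*Example: alternating biased coins.* This machine, the nonexact example of Ref. [1], alternates between coins of distinct biases $p_1,p_2\in(0,1)$. Put

$$
g(s)=p_1^{1-s}p_2^s+(1-p_1)^{1-s}(1-p_2)^s.
$$

The pair graph has one component, with $\rho(s)=\sqrt{g(s)g(1-s)}$. Hence

$$
\alpha_s=\alpha_p=g(1/2),\qquad \alpha_*=\inf_{s\ge0}\,\bigl(g(s)g(1-s)\bigr)^{1/(2+2s)}.
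$$

For $p_1=0.9$ and $p_2=0.1$, we get $\alpha_s=0.6$ and $\alpha_*\approx0.705$. The typical-output constant of Ref. [3] is $9^{-0.8}\approx0.172$.

## IX. Conclusion

The optimal constant in the synchronization theorem of Ref. [1] comes from balancing the cost of an atypical output against the likelihood gap that it leaves. Pairs of states determine this constant when paths cannot merge. In general they determine its logarithm within a factor of 2, and any fixed improvement on that factor is PSPACE-hard. The theorem itself holds for countably many states whenever return times have exponential tails.

We have not determined when (1) holds at the endpoint $\alpha=\alpha_*$, nor the optimal constant for infinite machines.
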